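# Sharp rounding error exponents for recursive matrix inversion and communication-avoiding CholeskyQR2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive block inversion reduces matrix inversion and Cholesky factorization to matrix multiplication. Its standard error bound grows like $\kappa^{O(\log n)}$ for an $n\times n$ matrix of condition number $\kappa$. We show that the true power of the condition number is independent of $n$, and we determine it. With any normwise accurate matrix multiplication, and while the resulting bound is below a constant, the relative error of Strassen's inversion algorithm grows like $\kappa^{5/2}$ for positive definite matrices and $\kappa^3$ for triangular matrices. For matrices with nonsingular leading blocks it grows like $K^5$, where $K$ measures the conditioning of those blocks. For the recursion that computes a Cholesky factor together with its inverse, the power is 2. All four powers are attained in the standard model of floating point arithmetic. It follows that, up to dimensional factors, communication-avoiding CholeskyQR2 is safe for $\kappa\lesssim u^{-1/4}$ and no further, where $u$ is the unit roundoff. A refined recursion restores the usual range $\kappa\lesssim u^{-1/2}$ and is backward stable there, at the same asymptotic cost.

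## I. Introduction

The inverse of a $2\times2$ block matrix can be assembled from matrix products and two inverses of half the size. Strassen [1] applied this formula recursively to invert matrices at the cost of multiplication. The same idea is attractive on parallel machines, because multiplication by an inverse needs far less synchronization than substitution. We study how much accuracy such recursions lose in floating point arithmetic.

Our starting point is the CA-CQR2 algorithm of Hutter and Solomonik [2], which carries CholeskyQR2 [3] to a 3D processor grid. Up to dimensional factors, CholeskyQR2 is as accurate as Householder QR when $\kappa(A)\lesssim u^{-1/2}$ [4]. That guarantee assumes a conventional Cholesky factorization and triangular solves. CA-CQR2 instead computes the Cholesky factor and its inverse in one recursion, CholInv, and multiplies by computed inverses throughout. The analysis in [4] does not cover it.

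The general bounds available for recursive inversion are those of Demmel, Dumitriu, and Holtz [5]. They allow each level of the recursion to magnify the error by a power of $\kappa$, for a total of $\kappa^{O(\log n)}$. This property, called logarithmic stability, requires $O(\log n\log\kappa)$ extra bits. It enters the precision estimates for fast diagonalization [6], fast Cholesky factorization [7], and recent triangular inversion kernels [8].

We prove that this compounding does not occur. Table I summarizes the results. Here $\mu$ is the normwise error of one matrix operation, $\ell=1+\lceil\log_2n\rceil$, and $K=\|A\|\max_j\|A_j^{-1}\|$, where $A_j$ is the leading $j\times j$ block.

| algorithm | input | backward error | forward error |
|---|---|---|---|
| Inv (Strassen) | nonsingular leading blocks | $K^4$ | $K^5$ |
| Inv | lower triangular | $\kappa^2$ | $\kappa^3$ |
| Inv | symmetric positive definite | $\kappa^{3/2}$ | $\kappa^{5/2}$ |
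| CholInv | symmetric positive definite | $\kappa$ | $\kappa^2$ |
| R-CholInv (Section IV) | symmetric positive definite | $1$ | $\kappa$ |

*Table I. Relative errors in units of $O(\ell\mu)$. A row holds when $\ell\mu$ times its last entry is below a constant ($\ell^2\mu$ for the last row). Forward errors refer to the inverse. In the last two rows, backward errors refer to $LL^T$. The powers in the first four rows are attained in the standard model.*

These bounds settle the worst-case behavior of CA-CQR2. It returns a numerically orthonormal factor when $\ell\mu\kappa(A)^4$ is small, but it can break down at $\kappa(A)=O(u^{-1/4})$. Below that threshold its residual can still be of order $u\kappa(A)^2$. We give a matrix of condition number below $4.5\times10^5$ on which it breaks down in IEEE double precision without fused multiply-add. One step of refinement per solve removes both defects when $\ell^2\mu\kappa(A)^2$ is small.

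The proofs treat every inverse returned by a recursive call as the exact inverse of a perturbed Schur complement. That perturbation can be moved, unchanged, to a diagonal block of the original matrix. The errors of different levels then add.

## II. Foundation and Previous Work

This section fixes the error model, states the algorithms, and reviews earlier analyses.

### A. Preliminaries

Matrices are real, $\|\cdot\|$ is the spectral norm, and $\kappa(A)$ is the ratio of the extreme singular values. Positive definite matrices are symmetric. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute, except those describing a choice of multiplication algorithm.

Our upper bounds assume that, for some $\mu>0$, every product and sum satisfies
$$
\|\mathrm{fl}(BC)-BC\|\le\mu\|B\|\|C\|,\qquad
\|\mathrm{fl}(B\pm C)-(B\pm C)\|\le\mu(\|B\|+\|C\|).\tag{1}
$$
Scalar reciprocals and square roots have relative error at most $\mu$. Negation and transposition are exact. In the Cholesky and QR algorithms, results that are symmetric or triangular by construction are returned with that structure. Processors that compute a quantity redundantly obtain the same value. The model is invariant under positive scaling of the input.

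Our lower bounds use conventional multiplication in the *standard model*, in which each scalar operation may incur any relative error of magnitude at most $u$. For an $m\times n$ input with $m\ge n$ and $mu\le1/2$, this arithmetic satisfies (1) with $\mu=O(mnu)$ [9]. For every $\tau$ above the exponent of matrix multiplication, there is also an $O(n^\tau)$ algorithm with $\mu=n^{O(1)}u$ [10].

### B. Recursive Matrix Inversion

Every recursion below splits its argument $H$ into $2\times2$ blocks as evenly as possible.

**Algorithm 1.** $X\gets\mathbf{Inv}(H)$ [1]

1. If $H$ is a scalar, return $1/H$.
2. $X_1\gets\mathbf{Inv}(H_{11})$
3. $Z\gets X_1H_{12}$, $\;W\gets H_{21}X_1$
4. $S\gets H_{22}-H_{21}Z$
5. $X_2\gets\mathbf{Inv}(S)$
6. $X_{12}\gets-ZX_2$, $\;X_{21}\gets-X_2W$, $\;X_{11}\gets X_1-ZX_{21}$
7. Return $\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_2\end{bmatrix}$.

For lower triangular $H$, skipping the operations on zero blocks gives the usual divide-and-conquer triangular inverse. It is a run of Algorithm 1 in which those operations are exact.

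### C. Cholesky and QR Factorization

The next recursion appears in [2], where it is adapted from Tiskin [11]. Its parallel version is called CFR3D.

**Algorithm 2.** $[L,Y]\gets\mathbf{CholInv}(H)$

1. If $H$ is a scalar, return $L=\sqrt H$ and $Y=1/L$.
2. $[L_1,Y_1]\gets\mathbf{CholInv}(H_{11})$
3. $B\gets H_{21}Y_1^T$
4. $S\gets H_{22}-BB^T$
5. $[L_2,Y_2]\gets\mathbf{CholInv}(S)$
6. $U\gets BY_1$
7. $Y_{21}\gets-Y_2U$
8. Return $L=\begin{bmatrix}L_1&0\\B&L_2\end{bmatrix}$ and $Y=\begin{bmatrix}Y_1&0\\Y_{21}&Y_2\end{bmatrix}$.

A scalar that reaches line 1 is a *pivot*. Inv breaks down on a zero pivot, and CholInv on a nonpositive one.

**Algorithm 3.** $[Q,R]\gets\mathbf{CQR}(A)$

1. $G\gets A^TA$
2. $[L,Y]\gets\mathbf{CholInv}(G)$
3. $Q\gets AY^T$, $\;R\gets L^T$

CA-CQR2 computes $[Q_1,R_1]=\mathbf{CQR}(A)$, then $[Q,R_2]=\mathbf{CQR}(Q_1)$, and finally $R=R_2R_1$. Its processor grid affects only the order of summation. We analyze the pseudocode of [2], in which the full inverse is formed.

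### D. Earlier Error Analyses

Logarithmic stability was proved in [5] for triangular and positive definite inversion, and for general inversion through the normal equations. That paper also gives a backward stable QR factorization at the cost of fast multiplication, by a different recursion.

Fixed powers of $\kappa$ are known for several related methods. Sameh and Brent [12] proved a backward error bound proportional to $\kappa^2$ for a fan-in triangular solver. Higham [13] improved it and analyzed divide-and-conquer triangular inversion with conventional multiplication; see also [14]. These are the closest precedents for the triangular row of Table I. Demmel, Higham, and Schreiber [15] analyzed nonrecursive block LU factorization, including the use of explicitly inverted diagonal blocks. Ghadiri, Nguyen, and Yang [16] obtained entrywise accuracy from recursive inversion of diagonally dominant matrices with nonpositive off-diagonal entries.

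The instability of Algorithm 1 has long been recognized, and refinement has been proposed as a remedy [17], [18]. Charging an error in a Schur complement to the trailing block is the classical device in Wilkinson's analysis of Gaussian elimination [9]. We apply it to the recursively computed inverses as well.

## III. Stability of Recursive Inversion

### A. Perturbations on the Recursion Tree

Let $M$ be an $n\times n$ matrix with nonsingular leading blocks $M_j$. For $0\le j<n$, write
$$
M=\begin{bmatrix}M_j&M'\\M''&M'''\end{bmatrix},\qquad
\Phi_j=\begin{bmatrix}-M_j^{-1}M'\\I\end{bmatrix},\qquad
\Psi_j=\begin{bmatrix}-M''M_j^{-1}&I\end{bmatrix},
$$
and let $\Sigma_j=M'''-M''M_j^{-1}M'$. In particular $\Phi_0=\Psi_0=I$ and $\Sigma_0=M$. We have
$$
M\Phi_j=\begin{bmatrix}0\\\Sigma_j\end{bmatrix},\qquad \Psi_jM=\begin{bmatrix}0&\Sigma_j\end{bmatrix}.\tag{2}
$$

Call $A$ *$(h,x,z)$-bounded* if there are $z_1,z_2$ with $z=\max(z_1,z_2)$ and $z_1z_2\le hx$ such that, for all $0\le j<n$,
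$$
\|\Sigma_j(A)\|\le h,\quad\|A_{j+1}^{-1}\|\le x,\quad\|\Phi_j(A)\|\le z_1,\quad\|\Psi_j(A)\|\le z_2 .
$$
Taking $j=0$ shows that $1\le z\le hx$.

**Lemma 1.** *A positive definite $A$ is $(\|A\|,\|A^{-1}\|,\sqrt\kappa)$-bounded. A nonsingular lower triangular $A$ is $(\|A\|,\|A^{-1}\|,\kappa)$-bounded. Any $A$ with nonsingular leading blocks is $(2K\|A\|,\,K/\|A\|,\,\sqrt2K)$-bounded.*

*Proof.* In the positive definite case, the bounds on $\Sigma_j$ and $A_j^{-1}$ follow from interlacing. Since $\Phi_j^TA\Phi_j=\Sigma_j$, we have $\|\Phi_j\|^2\le\kappa$, and $\Psi_j=\Phi_j^T$.

In the triangular case, $\Sigma_j$ is a block of $A$ and $A_j^{-1}$ is a block of $A^{-1}$. Also $\|\Phi_j\|=1$, and (2) gives $\|\Psi_j\|\le\kappa$.

In general $K\ge1$, $\|\Sigma_j\|\le(1+K)\|A\|$, and $\|\Phi_j\|,\|\Psi_j\|\le\sqrt{1+K^2}$. ∎

Identify each node of the recursion tree with its interval of indices $J=\{a+1,\dots,b\}$. Let $S_J(M)$ be the leading $|J|\times|J|$ block of $\Sigma_a(M)$. In exact arithmetic on input $M$, this is the argument of the call at $J$. We identify a matrix indexed by $J\times J$ with its extension by zeros. For such a matrix $D$,
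$$
S_J(M+D)=S_J(M)+D.\tag{3}
$$
If $J$ has children $J_1,J_2$ and $H=S_J(M)$, the quotient formula for Schur complements gives
$$
S_{J_1}(M)=H_{11},\qquad S_{J_2}(M)=H_{22}-H_{21}H_{11}^{-1}H_{12}.\tag{4}
$$

**Lemma 2.** *Let $A$ be $(h,x,z)$-bounded and let $\|M-A\|\le1/(2x)$. At every node, $H=S_J(M)$ is defined and satisfies $\|H\|\le2h$ and $\|H^{-1}\|\le2x$. At every internal node, $\|H_{11}^{-1}H_{12}\|\le2z$ and $\|H_{21}H_{11}^{-1}\|\le2z$.*

*Proof.* Put $\Delta=M-A$. The Neumann series gives $\|M_j^{-1}\|\le2x$. From (2),
$$
\Phi_j(M)-\Phi_j(A)=-\begin{bmatrix}M_j^{-1}&0\\0&0\end{bmatrix}\Delta\,\Phi_j(A),\qquad
\Sigma_j(M)-\Sigma_j(A)=\Psi_j(A)\,\Delta\,\Phi_j(M).
$$
Hence $\|\Phi_j(M)\|\le2z_1$ and $\|\Sigma_j(M)\|\le h+z_1z_2/x\le2h$. By transposition, $\|\Psi_j(M)\|\le2z_2$.

Now $H$ is a block of $\Sigma_a(M)$, and $H^{-1}$ is the trailing block of $M_b^{-1}$. If $J$ is split after index $j$, block elimination shows that $-H_{11}^{-1}H_{12}$ and $-H_{21}H_{11}^{-1}$ are submatrices of $\Phi_j(M)$ and $\Psi_j(M)$. ∎

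An *$\epsilon$-perturbation* on a set of nodes is a sum $\sum_JD_J$ over that set, in which $D_J$ is supported on $J\times J$ and $\|D_J\|\le\epsilon$. The intervals on one level are disjoint, so their terms form a block diagonal matrix of norm at most $\epsilon$. The tree has $\ell$ levels. Therefore
$$
\text{every $\epsilon$-perturbation has norm at most }\ell\epsilon.\tag{5}
$$

### B. Inv

**Theorem 1.** *Assume (1). If $A$ is $(h,x,z)$-bounded and $600\,\ell\mu z(hx)^2\le1$, then Inv completes and returns $X=(A+\Delta)^{-1}$, where*
$$
\|\Delta\|\le300\,\ell\mu zh^2x,\qquad
\frac{\|X-A^{-1}\|}{\|A^{-1}\|}\le600\,\ell\mu z(hx)^2 .
$$

With Lemma 1, this gives the first three rows of Table I.

*Proof.* Scale so that $h=1$, and put $\epsilon=300\mu xz$. Then $1\le z\le x$, $\mu xz\le1/600$, and $\ell\epsilon\le1/(2x)$. By (5), Lemma 2 applies to $A$ plus any $\epsilon$-perturbation. We prove the following by induction on the size of $J$.

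> *Claim.* Suppose the call at $J$ receives $H=S_J(M)$, where $M-A$ is an $\epsilon$-perturbation on the nodes outside the subtree rooted at $J$. Then it returns $S_J(M+\Delta)^{-1}$ for some $\epsilon$-perturbation $\Delta$ on that subtree.

At a leaf, $|H|\le2$ and $X=(1+\delta)/H$ with $|\delta|\le\mu$, so $|X^{-1}-H|\le4\mu\le\epsilon$. Now let $J$ be internal. All symbols from Algorithm 1 denote computed values.

*Line 2.* By induction, $X_1=(H_{11}+\Delta_1)^{-1}$. Lemma 2, applied to $M$ and to $M+\Delta_1$, gives
$$
\|H\|,\ \|X_1^{-1}\|\le2,\qquad\|X_1\|\le2x,\qquad\|X_1H_{12}\|,\ \|H_{21}X_1\|\le2z .
$$

*Lines 3 and 4.* We have $Z=X_1H_{12}+E_Z$ and $W=H_{21}X_1+E_W$ with $\|E_Z\|,\|E_W\|\le4\mu x$. Thus $\|Z\|,\|W\|\le3z$. Next, $S=H_{22}-H_{21}Z+E_S$, where
$$
\|E_S\|\le6\mu z+\mu\big(2+6z(1+\mu)\big)\le15\mu z.
$$
Define
$$
\tilde H_{12}=H_{12}+X_1^{-1}E_Z,\quad
\tilde H_{21}=H_{21}+E_WX_1^{-1},\quad
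\tilde H_{22}=H_{22}+E_S+E_W\tilde H_{12},
$$
and $\tilde H_{11}=X_1^{-1}$. Then the identities
$$
Z=X_1\tilde H_{12},\qquad W=\tilde H_{21}X_1,\qquad S=\tilde H_{22}-\tilde H_{21}X_1\tilde H_{12}
$$
hold exactly. Write $\tilde H=H+\Delta_1+D$. The off-diagonal blocks of $D$ have norm at most $8\mu x$, so $\|\tilde H_{12}\|\le3$. Its trailing block has norm at most $15\mu z+12\mu x$. Hence $\|D\|\le35\mu x\le\epsilon$. We assign $D$ to the node $J$.

*Line 5.* By (3) and (4), $S=S_{J_2}(M+\Delta_1+D)$. No term of this perturbation belongs to the subtree of $J_2$, so induction gives $X_2=(S+\Delta_2)^{-1}$. The matrix $\bar H=S_J(M+\Delta_1+D+\Delta_2)$ then satisfies
$$
\bar H^{-1}=\begin{bmatrix}X_1+ZX_2W&-ZX_2\\-X_2W&X_2\end{bmatrix},\qquad
\bar H\begin{bmatrix}-Z\\I\end{bmatrix}=\begin{bmatrix}0\\X_2^{-1}\end{bmatrix}.\tag{6}
$$
By Lemma 2, $\|\bar H\|,\|X_2^{-1}\|\le2$, and each block of $\bar H^{-1}$ has norm at most $2x$.

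*Line 6.* We have $X_{12}=-ZX_2+F_{12}$ and $X_{21}=-X_2W+F_{21}$ with $\|F_{12}\|,\|F_{21}\|\le6\mu xz$. In particular $\|X_{21}\|\le3x$. So $X_{11}=X_1-ZX_{21}+F_{11}$, where
$$
\|F_{11}\|\le9\mu xz+\mu\big(2x+9xz(1+\mu)\big)\le21\mu xz.
$$
The returned matrix is therefore
$$
X=\bar H^{-1}+\begin{bmatrix}F_{11}&F_{12}\\0&0\end{bmatrix}+\begin{bmatrix}-Z\\I\end{bmatrix}\begin{bmatrix}F_{21}&0\end{bmatrix}.
$$
Multiply on the left by $\bar H$ and use the second identity in (6). This gives $\bar HX=I+\Gamma$ with $\|\Gamma\|\le(2\cdot27+2\cdot6)\mu xz=66\mu xz\le1/2$. Hence
$$
X^{-1}=(I+\Gamma)^{-1}\bar H=\bar H+D',\qquad\|D'\|\le2\|\Gamma\|\|\bar H\|\le264\mu xz .
$$
Since $\|D+D'\|\le\epsilon$, the claim holds with $\Delta=\Delta_1+\Delta_2+(D+D')$.

At the root, the claim and (5) give the bound on $\|\Delta\|$. The forward bound follows from $X-A^{-1}=-X\Delta A^{-1}$ and $\|X\|\le2x$. ∎

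### C. CholInv

**Theorem 2.** *Assume (1). Let $G$ be positive definite with $\kappa=\kappa(G)$ and $600\,\ell\mu\kappa^2\le1$. Then CholInv completes, and $Y^TY=(G+\Delta)^{-1}$, where*
$$
\|\Delta\|\le300\,\ell\mu\kappa\|G\|,\qquad\|L-Y^{-1}\|\le48\,\ell\mu\kappa\|G\|^{1/2}.
$$
*Consequently $\|LL^T-G\|\le540\,\ell\mu\kappa\|G\|$ and $\|Y^TY-G^{-1}\|\le600\,\ell\mu\kappa^2\|G^{-1}\|$.*

*Proof.* Scale so that $\|G\|=1$, and put $k=\sqrt\kappa$ and $\epsilon=300\mu\kappa$. All perturbations in this proof are symmetric. If $M-G$ is an $\epsilon$-perturbation, then (5) and interlacing give
$$
\tfrac1{2\kappa}I\preceq S_J(M)\preceq2I\quad\text{for all }J.\tag{7}
$$
Under the hypothesis of the previous claim, we show that the call at $J$ returns $L,Y$ such that $N=Y^{-1}$ satisfies
$$
NN^T=S_J(M+\Delta),\qquad\|L-N\|\le48\,j\mu\kappa .
$$
Here $\Delta$ is an $\epsilon$-perturbation on the subtree of $J$, and $j$ is the number of levels of that subtree. By (7), such a result has $\|N\|\le2$ and $\|Y\|\le2k$.

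At a leaf, $|N^2-H|\le10\mu$ and $|L-N|\le3\mu$.

At an internal node, induction gives $N_1N_1^T=H_{11}+\Delta_1$ with $N_1=Y_1^{-1}$. Since $H+\Delta_1$ is positive definite, $\|H_{21}Y_1^T\|^2\le\|H_{22}\|\le2$. Lines 3 and 4 therefore give
$$
B=H_{21}Y_1^T+E_B,\quad\|E_B\|\le4\mu k,\quad\|B\|\le2,
$$
$$
S=H_{22}-BB^T+E_S,\quad\|E_S\|\le11\mu .
$$
Let $D=\begin{bmatrix}0&N_1E_B^T\\E_BN_1^T&E_S\end{bmatrix}$, so that $\|D\|\le19\mu k$ and
$$
H+\Delta_1+D=\begin{bmatrix}N_1N_1^T&N_1B^T\\BN_1^T&BB^T+S\end{bmatrix}.
$$
Thus $S=S_{J_2}(M+\Delta_1+D)$, and induction gives $N_2N_2^T=S+\Delta_2$ with $N_2=Y_2^{-1}$. The matrix $\bar N=\begin{bmatrix}N_1&0\\B&N_2\end{bmatrix}$ satisfies $\bar N\bar N^T=H+\Delta_1+D+\Delta_2$, so $\|\bar N\|\le2$.

Lines 6 and 7 give $U=BY_1+E_U$ and $Y_{21}=-Y_2U+E_Y$, where $\|E_U\|\le4\mu k$, $\|U\|\le5k$, and $\|E_Y\|\le10\mu\kappa$. The matrices $N$ and $\bar N$ differ only in the lower left block, which for $N$ is
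$$
-N_2Y_{21}N_1=B+(E_U-N_2E_Y)N_1 .
$$
Hence $\|N-\bar N\|\le48\mu\kappa\le1$, and $D'=NN^T-\bar N\bar N^T$ has norm at most $240\mu\kappa$. So $\|D+D'\|\le\epsilon$. Finally,
$$
L-N=\operatorname{diag}(L_1-N_1,\,L_2-N_2)+(\bar N-N),
$$
which completes the induction. The two consequences follow at the root from $\|N\|\le2$, $\|L-N\|\le1$, and $\|Y^TY\|\le2\kappa$. ∎

**Corollary 1.** *Assume (1) with $\mu=n^{O(1)}u$, and let $0<\varepsilon\le1$. In each of the first four rows of Table I, with forward exponent $e$, a precision of*
$$
\log_2(1/\varepsilon)+e\log_2\kappa+O(\log n)
$$
*bits gives relative error at most $\varepsilon$ (read $K$ for $\kappa$ in the first row). For every nonsingular $A$, computing $\mathbf{Inv}(A^TA)A^T$ with $O(\log(n\kappa(A)/\varepsilon))$ bits gives $A^{-1}$ to relative error $\varepsilon$.*

*Proof.* The first statement follows from Theorems 1 and 2. For the second, take $\ell\mu\kappa(A)^6$ small. Forming $A^TA$ as a symmetric matrix changes its inverse by a relative $O(\mu\kappa(A)^2)$, and Inv adds $O(\ell\mu\kappa(A)^5)$. After multiplication by $A^T$, the relative error is $O(\ell\mu\kappa(A)^6)$. ∎

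### D. CA-CQR2

**Theorem 3.** *Assume (1). There is an absolute constant $c_0>0$ such that, if $A$ has full column rank and $\ell\mu\kappa(A)^4\le c_0$, then CA-CQR2 completes and*
$$
\|Q^TQ-I\|=O(\ell\mu),\qquad\|A-QR\|=O\big(\ell\mu\kappa(A)^2\big)\|A\| .
$$

*Proof.* Let $\|A\|=1$ and $k=\kappa(A)$. In the first pass $G=A^TA+E_G$ with $\|E_G\|\le\mu$, so the spectrum of $G$ lies in $[1/(2k^2),2]$. Theorem 2 applies. It gives $\|Y\|\le2k$ and $\|L\|=O(1)$, and it bounds both $\|\Delta\|$ and $\|L-Y^{-1}\|$ by $O(\ell\mu k^2)$. We have $Q_1=AY^T+E_Q$ with $\|E_Q\|\le2\mu k$, and
$$
(AY^T)^T(AY^T)-I=-Y(\Delta+E_G)Y^T,
$$
$$
Q_1R_1-A=AY^T(L-Y^{-1})^T+E_QL^T .
$$
Thus $\|Q_1^TQ_1-I\|=O(\ell\mu k^4)$, which is at most $1/2$ for small $c_0$, and $\|Q_1R_1-A\|=O(\ell\mu k^2)$.

Since $\kappa(Q_1)\le\sqrt3$, the same argument bounds both errors of the second pass by $O(\ell\mu)$. The residual bound follows from
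$$
QR-A=(QR_2-Q_1)R_1+(Q_1R_1-A)+Q(R-R_2R_1).\tag{8}
$$
∎

## IV. Backward Stable CholInv and CA-CQR2

The losses in Theorems 2 and 3 come from products that stand in for triangular solves. We replace each of them by a product followed by one step of iterative refinement, in the same precision.

**Algorithm 4.** $X\gets\mathbf{Solve}(L,Y,V)$

1. $X_0\gets YV$
2. $F\gets V-LX_0$
3. $C\gets YF$
4. $X\gets X_0+C$

**Lemma 3.** *Assume (1). Let $k\ge1$, $\|L\|\le2$, and $\|L^{-1}\|\le2k$, and suppose that $\sigma=\|I-LY\|+8\mu k$ satisfies $\sigma^2\le\mu$. Then $\|Y\|\le4k$ and*
$$
\|V-LX\|\le25\mu\|L^{-1}V\|.
$$

*Proof.* From $8\mu k\sigma\le\sigma^2\le\mu$ we get $k\sigma\le1/8$ and $\mu\le\sigma/8\le1/64$. Hence $\|Y\|\le\|L^{-1}\|\|LY\|\le4k$. By (1), every matrix $T$ satisfies
$$
\|T-L\,\mathrm{fl}(YT)\|\le\sigma\|T\|.\tag{9}
$$
Put $\xi=\|L^{-1}V\|$, so $\|V\|\le2\xi$. By (9), $\|V-LX_0\|\le2\sigma\xi$, and so $\|X_0\|\le\xi+4k\sigma\xi\le2\xi$.

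Line 2 gives $F=V-LX_0+E_1$ with $\|E_1\|\le11\mu\xi$. Thus $\|F\|\le4\sigma\xi$ and $\|C\|\le16(1+\mu)k\sigma\xi\le3\xi$. Line 4 gives $X=X_0+C+E_2$ with $\|E_2\|\le5\mu\xi$. Finally,
$$
V-LX=-E_1+(F-LC)-LE_2 ,
$$
and by (9) its norm is at most $(11\mu+4\sigma^2+10\mu)\xi\le25\mu\xi$. ∎

Define **R-CholInv** by replacing lines 3 and 7 of Algorithm 2 with
$$
B^T\gets\mathbf{Solve}(L_1,Y_1,H_{12}),\qquad Y_{21}\gets-\mathbf{Solve}(L_2,Y_2,U).
$$
Define **R-CA-CQR2** by using R-CholInv in Algorithm 3 and setting $Q^T\gets\mathbf{Solve}(L,Y,A^T)$.

**Theorem 4.** *Assume (1).*

*(a) If $G$ is positive definite and $20000\,\ell^2\mu\kappa(G)\le1$, then R-CholInv completes and*
$$
\|LL^T-G\|\le50\,\ell\mu\|G\|,\qquad\|I-LY\|\le133\,\ell\mu\sqrt{\kappa(G)} .
$$
*Moreover, $Y^TY$ approximates $G^{-1}$ with relative error $O(\ell\mu\kappa(G))$.*

*(b) There is an absolute constant $c_0>0$ such that, if $A$ has full column rank and $\ell^2\mu\kappa(A)^2\le c_0$, then R-CA-CQR2 completes and*
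$$
\|Q^TQ-I\|=O(\ell\mu),\qquad\|A-QR\|=O(\mu)\|A\| .
$$

*Proof.* (a) Let $\|G\|=1$, $k=\sqrt{\kappa(G)}$, and $\epsilon=50\mu$. Then (7) holds. We use the same induction, now with the conclusion
$$
LL^T=S_J(M+\Delta),\qquad\|I-LY\|\le133\,j\mu k .
$$
Every such pair satisfies the hypotheses of Lemma 3, by (7) and $\sigma^2\le(141\,\ell\mu k)^2\le\mu$. At a leaf, $|L^2-H|\le6\mu$ and $|1-LY|\le\mu$.

At an internal node, $\|L_1^{-1}H_{12}\|\le\sqrt2$ as before. Lemma 3 gives $L_1B^T=H_{12}+E$ with $\|E\|\le36\mu$. Hence $\|B\|\le2$, and the error in line 4 satisfies $\|E_S\|\le11\mu$. The matrix $D=\begin{bmatrix}0&E\\E^T&E_S\end{bmatrix}$ has norm at most $\epsilon$, and $S=S_{J_2}(M+\Delta_1+D)$. Induction for the second child yields $LL^T=H+\Delta_1+D+\Delta_2$.

Next, $U=BY_1+E_U$ with $\|E_U\|\le8\mu k$. Since $-L_2^{-1}BL_1^{-1}$ is a block of $L^{-1}$,
$$
\|L_2^{-1}U\|\le\|L_2^{-1}BL_1^{-1}\|\,\|L_1Y_1\|+16\mu k^2\le5k .
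$$
By Lemma 3, $\|BY_1+L_2Y_{21}\|\le8\mu k+125\mu k$. Up to sign, this is the lower left block of $I-LY$. The diagonal blocks are the residuals of the two children, so the induction is complete.

The last assertion follows from $Y^TY=(LY)^T(LL^T)^{-1}(LY)$.

(b) Scale so that the first computed Gram matrix $G$ has norm 1. Then $\|A\|=\Theta(1)$ and $k=\sqrt{\kappa(G)}\le2\kappa(A)$. By (a), $\|LL^T-A^TA\|=O(\ell\mu)$, so $Q_*=AL^{-T}$ satisfies $\|Q_*^TQ_*-I\|=O(\ell\mu k^2)$. Lemma 3 gives $\|A-Q_1R_1\|\le25\mu\|Q_*\|=O(\mu)$, and hence $\|Q_1-Q_*\|=O(\mu k)$.

For small $c_0$ it follows that $\|Q_1^TQ_1-I\|\le1/2$. The same estimates apply to the second pass with $k=O(1)$, and (8) finishes the proof. ∎

Each call to Solve uses three products and two sums of the same shapes as the product it replaces. A node of CFR3D therefore performs eight 3D multiplications instead of four, with a constant number of transposes. Forming $Q$ takes three multiplications instead of one. On a $c\times d\times c$ grid of $P$ processors, R-CA-CQR2 keeps the costs derived in [2]:
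$$
O(c^2\log P)\text{ messages},\qquad
O\Big(\frac{mn}{dc}+\frac{n^2}{c^2}\Big)\text{ words},\qquad
O\Big(\frac{mn^2}{P}+\frac{n^3}{c^3}\Big)\text{ flops}.
$$

## V. Evaluation on Worst-Case Inputs

### A. Sharpness in the Standard Model

**Theorem 5.** *Use conventional multiplication in the standard model, and let $n\ge32$ be a power of two. There is an absolute constant $c_0>0$ for which the following hold.*

*(a) Take any of the first four rows of Table I, with forward exponent $e$, and any $\kappa_0\ge1$ with $u\kappa_0^e\le c_0$. Some input of that class with $\kappa=\Theta(\kappa_0)$, and $K=\Theta(\kappa_0)$ in the first row, has a run with relative forward error $\Omega(u\kappa_0^e)$.*

*(b) For any $\kappa_0\ge1$ with $u\kappa_0^4\le c_0$, some $A$ with $\kappa(A)=\Theta(\kappa_0)$ has a run of CA-CQR2 with $\|A-QR\|=\Omega(u\kappa_0^2)\|A\|$.*

*(c) Some $A$ with $\kappa(A)=O(u^{-1/4})$ has a run of CA-CQR2 that breaks down.*

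*In each run, only one scalar multiplication is inexact.*

*Proof.* Each example is a small matrix whose indices consist of a first index, two groups $J_1$ and $J_2$, and a last index. Embed it in the $n\times n$ identity, preserving order. Put the first index in the first quarter, $J_1$ in the third eighth, $J_2$ in the fourth eighth, and the last index in the second half.

The padding stays decoupled, so we ignore it. The recursion then has a node $J=J_1\cup J_2$ with children $J_1$ and $J_2$. The single error occurs in a product that assembles the inverse at this node, and it adds a number $\theta>0$ to one entry of that inverse.

Let $t\ge2$ and $s=1/t$, and set
$$
T=\begin{bmatrix}
s\\1&1\\1&1&s\\0&0&1&1\\0&0&1&1&s\\0&0&0&0&1&1\\1&1&1&1&1&1&s
\end{bmatrix},\qquad
T^{-1}=\begin{bmatrix}
t\\-t&1\\0&-t&t\\0&t&-t&1\\0&0&0&-t&t\\0&0&0&t&-t&1\\0&-t&0&-t&0&-t&t
\end{bmatrix}.
$$
Thus $\kappa(T)=\Theta(t)$. Take $J_1=\{2,3\}$ and $J_2=\{4,5,6\}$. Let $T_J$ be the $J\times J$ block of $T$, and let $Y_1,Y_2$ be the inverses of its two diagonal blocks. Then
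$$
U=T_{J_2,J_1}Y_1=\begin{bmatrix}-t&t\\-t&t\\0&0\end{bmatrix},\qquad
Y_2=\begin{bmatrix}1&0&0\\-t&t&0\\t&-t&1\end{bmatrix}.
$$
We keep the original index labels. Entry $(5,2)$ of $Y_2U$ is computed as $t^2-t^2$. One rounding error can therefore make the triangular inverse at $J$ equal to
$$
\hat Y_J=T_J^{-1}+\theta e_5e_2^T,\qquad\theta=ut^2 .\tag{10}
$$

*Triangular Inv.* Run Inv on $T$ with the error (10). Entry $(7,1)$ of the result is
$$
t^2\big(T_{7,J}\hat Y_JT_{J,1}-T_{71}\big),
$$
which is wrong by $\theta t^2=ut^4$. Since $\|T^{-1}\|=\Theta(t)$, the relative error is $\Omega(ut^3)$.

*CholInv.* Run CholInv on $G=TT^T$, for which $\kappa(G)=\Theta(t^2)$, with the error (10). The entries of row 7 of $L$ in columns $J$ are computed as
$$
\hat Y_JT_J\mathbf 1=\mathbf 1+\theta e_5,
$$
where $\mathbf 1$ is the vector of ones. The last pivot is therefore
$$
s^2-2\theta-\theta^2=s^2(1-2ut^4-u^2t^6).\tag{11}
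$$
If $ut^4\le1/3$, it is positive. Its reciprocal is entry $(7,7)$ of $Y^TY$, which exceeds the true value $t^2$ by at least $2ut^6$. The relative error is $\Omega(ut^4)=\Omega(u\kappa(G)^2)$.

*CA-CQR2.* Take $A=T^T$, so that the first pass is the run just described. If $ut^4\ge1/2$, the pivot (11) is negative, which proves (c). If $ut^4\le1/3$, the second pass is exact, and so $(QR-A)^T=(LY-I)T$. The $J\times J$ block of this matrix is $\theta\,T_Je_5e_2^TT_J$, whose $(6,2)$ entry is $\theta=ut^2$. This proves (b).

For the remaining two cases, let $\Sigma$ be the Schur complement of the first index in the input, and let $r$ be the last index. Suppose Inv returns $\hat X_J$ at $J$ and is exact elsewhere. Substituting line 6 at the parent of $J$ into lines 3 and 4 at the root shows that the last pivot is
$$
\Sigma_{rr}-\Sigma_{r,J}\hat X_J\Sigma_{J,r}.\tag{12}
$$
Its reciprocal is entry $(r,r)$ of the result.

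*Positive definite Inv.* Run Inv on $G=TT^T$. At $J$ we have $Z=U^T$ and $X_2=Y_2^TY_2$. Row 2 of $Z$ is $(-t,-t,0)$, and column 5 of $X_2$ is $(-2t^2,2t^2,-t)^T$. One rounding error in $X_{12}=-ZX_2$ can therefore add $\theta=2ut^3$ to entry $(2,5)$ of the inverse at $J$.

Here $\Sigma_{72}=1$ and $\Sigma_{57}=2+s$. By (12), the last pivot changes from $s^2$ to $s^2\big(1-(4+2s)ut^5\big)$. For $ut^5\le1/6$, the relative error is $\Omega(ut^5)=\Omega(u\kappa(G)^{5/2})$.

*General Inv.* Let $A=NA_0N^T$ be the $6\times6$ matrix given by
$$
E=\begin{bmatrix}s&1\\1&0\end{bmatrix},\qquad A_0=\operatorname{diag}(E,E,s,s),\qquad
N=I+(e_3+e_5+e_6)e_2^T+e_5e_4^T .
$$
Since $N$ is a fixed unit lower triangular matrix, $\|A\|=\Theta(1)$, $\|A^{-1}\|=\Theta(t)$, and $K=\Theta(t)$. On indices $2,\dots,6$,
$$
\Sigma=\begin{bmatrix}
-t&-t&0&-t&-t\\-t&s-t&1&1-t&-t\\0&1&0&0&0\\-t&1-t&0&s-t&-t\\-t&-t&0&-t&s-t
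\end{bmatrix}.
$$
Take $J_1=\{2,3\}$ and $J_2=\{4,5\}$. Row 3 of $Z$ is $(t,t)$, and column 5 of $X_2$ is $(-t,t)^T$. One rounding error can add $\theta=ut^2$ to entry $(3,5)$ of the inverse at $J$. By (12), the last pivot changes from $s$ to $s-\theta t^2=s(1-ut^5)$. For $ut^5\le1/2$, the relative error is $\Omega(ut^5)$.

Choosing $t=2\kappa_0$, or $t=2\sqrt{\kappa_0}$ when the input is $G$, completes the proof. ∎

The backward errors in the first four rows of Table I are sharp as well. A relative backward error $\beta\le1/(2\kappa)$ changes the inverse by a relative amount of at most $2\beta\kappa$. For CholInv, apply this to entry $(7,7)$ of $(LL^T)^{-1}$, which is also the reciprocal of (11).

### B. Breakdown in IEEE Double Precision

The standard model lets the rounding errors be chosen. The following example uses IEEE double precision with rounding to nearest, conventional multiplication in any order of summation, and no fused multiply-add. Let
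$$
u=2^{-53},\qquad t=1/s=2^{14},\qquad\eta=ut,\qquad\theta=ut^2=2^{-25},
$$
$$
T=\begin{bmatrix}1\\1&s\\0&1&1\\\eta&1&1&s\\0&0&0&3&1\\1&0&0&3&1&s\end{bmatrix}.
$$
Let $A$ be the $16\times16$ identity with $T^T$ placed in rows and columns $1,2,5,6,7,9$. Then
$$
\kappa(A)\le\|T\|_F\|T^{-1}\|_F<27.1\,t<4.5\times10^5 .
$$
This matrix meets the condition $8\kappa(A)\sqrt{(mn+n(n+1))u}\le1$, under which conventional CholeskyQR2 is proved accurate in [4].

We follow the first pass, using the indices of $T$. The recursion splits $\{1,\dots,5\}$ into $\{1,2\}$ and $\{3,4,5\}$. The term $\eta^2$ is lost in both $G_{44}$ and $(BB^T)_{44}$, and these two errors cancel.

Only one other operation on the first five indices is inexact. In $Y_2U$, the product $(-3t)(\eta-t)=t^2(3-3u)$ is rounded to $t^2(3-4u)$. The computed inverse factor and the corresponding part of the last column of $G$ are
$$
Y=\begin{bmatrix}1\\-t&t\\t&-t&1\\-\theta&0&-t&t\\4\theta&0&3t&-3t&1\end{bmatrix},\qquad
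g=\begin{bmatrix}1\\1\\0\\\eta+3s\\10\end{bmatrix},
$$
where the entry $4\theta$ should be $3\theta$.

The product $Yg=(1,0,0,3,1+\theta)^T$ is computed exactly. Its computed squared norm is at least $11+2^{-24}$, while $G_{66}=11+2^{-28}$. The last pivot is negative, and CA-CQR2 breaks down.

## VI. Conclusion

Under normwise accurate multiplication, and while the error bound is below a constant, recursive inversion loses only a fixed power of the condition number. The worst power already appears within the top three levels of the recursion, and further levels only add to the error. For CA-CQR2, the worst-case range is $\kappa(A)\lesssim u^{-1/4}$ up to dimensional factors. A constant factor more multiplications extends it to $u^{-1/2}$ and makes the factorization backward stable in that range.

Our sharpness results concern the powers of the condition number, and we make no claim that the dimensional factors or constants are optimal. They are also worst-case statements about the published pseudocode. It would be useful to know how often such inputs arise in applications, and to measure the cost of R-CholInv on large machines.

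## References

[1] V. Strassen, "Gaussian elimination is not optimal," *Numer. Math.*, vol. 13, 1969.

[2] E. Hutter and E. Solomonik, "Communication-avoiding CholeskyQR2 for rectangular matrices," arXiv:1710.08471; in *Proc. IPDPS*, 2019.

[3] T. Fukaya, Y. Nakatsukasa, Y. Yanagisawa, and Y. Yamamoto, "CholeskyQR2: a simple and communication-avoiding algorithm for computing a tall-skinny QR factorization on a large-scale parallel system," in *Proc. ScalA*, 2014.

[4] Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa, and T. Fukaya, "Roundoff error analysis of the CholeskyQR2 algorithm," *Electron. Trans. Numer. Anal.*, vol. 44, 2015.

[5] J. Demmel, I. Dumitriu, and O. Holtz, "Fast linear algebra is stable," *Numer. Math.*, vol. 108, 2007.

[6] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," *Found. Comput. Math.*, vol. 23, 2023.

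[7] A. Sobczyk, M. Mladenović, and M. Luisier, "Invariant subspaces and PCA in nearly matrix multiplication time," in *Proc. NeurIPS*, 2024.

[8] A. Sobczyk, G. Gottardo, C. K. Matzoros, M. De Vita, F. Skogh, A. Zouzias, and J. Zhuang, "Fast and stable triangular inversion for delta-rule linear transformers," arXiv:2605.21325, 2026.

[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[10] J. Demmel, I. Dumitriu, O. Holtz, and R. Kleinberg, "Fast matrix multiplication is stable," *Numer. Math.*, vol. 106, 2007.

[11] A. Tiskin, "Bulk-synchronous parallel Gaussian elimination," *J. Math. Sci.*, vol. 108, 2002.

[12] A. H. Sameh and R. P. Brent, "Solving triangular systems on a parallel computer," *SIAM J. Numer. Anal.*, vol. 14, 1977.

[13] N. J. Higham, "Stability of parallel triangular system solvers," *SIAM J. Sci. Comput.*, vol. 16, 1995.

[14] J. Du Croz and N. J. Higham, "Stability of methods for matrix inversion," *IMA J. Numer. Anal.*, vol. 12, 1992.

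[15] J. Demmel, N. J. Higham, and R. Schreiber, "Stability of block LU factorization," *Numer. Linear Algebra Appl.*, vol. 2, 1995.

[16] M. Ghadiri, H.-A. Nguyen, and J. Yang, "Entrywise approximation for matrix inversion and linear systems," arXiv:2504.19054, 2025.

[17] D. H. Bailey and H. R. P. Ferguson, "A Strassen–Newton algorithm for high-speed parallelizable matrix inversion," in *Proc. Supercomputing*, 1988.

[18] S. M. Balle, P. C. Hansen, and N. J. Higham, "A Strassen-type matrix inversion algorithm," in *Advances in Parallel Algorithms*, 1994.
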